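\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Prox}{\operatorname{Prox}}

\title{Moreau envelopes, Hilbert norms and the porosity of convex functions
without strong minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proper lower semicontinuous convex functions under the Attouch--Wets
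metric defined by Moreau envelopes. On a Hilbert space, every $f$ outside a single
$\sigma$-porous set has the property that $f+g$ has a strong minimizer for every
proper lower semicontinuous convex $g$. The inner product is essential: on a uniformly
smooth Banach space of dimension at least three, the functions without a strong
minimizer form a $\sigma$-porous set if and only if the norm is a Hilbert norm. We
also determine exactly which weights in the metric give $\sigma$-porosity on Hilbert
spaces, and which give it on all Banach spaces.
\end{abstract}

%%%%%
\section{Introduction}\label{sec:intro}
%%%%%

When a function has a strong minimizer, any method that drives its values to the
infimum also finds the solution. Planiden and Wang \cite{PW} proved that the proper
lower semicontinuous (lsc) convex functions on $\R^n$ without a strong minimizer form a
set of the first category for the metric
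\[
d(f,g)=\sum_{i=1}^\infty\frac1{2^i}\,\frac{\|ef-eg\|_i}{1+\|ef-eg\|_i}.
\]
Here $ef$ is the Moreau envelope of $f$, and $\|\cdot\|_i$ is the supremum norm on the
ball of radius $i$. We strengthen their theorem for the same metric, on any Hilbert
space. The exceptional set is $\sigma$-porous, and one exceptional set serves for all
convex constraints and penalties at once: for $f$ outside it, $f+g$ has a strong
minimizer whenever $g$ is proper, lsc and convex.

Porosity is a metric notion, so it can depend on the norm and on the weights $2^{-i}$.
We therefore allow any Banach space $X$ and any positive weights $w_i$ of sum $1$, with
tails $W_n=\sum_{i\ge n}w_i$. We call the weights \emph{admissible} if
$\inf_nW_{2n}/W_n>0$, or if $X$ is a Hilbert space and $\inf_nW_{n+1}/W_n>0$. Our main
results are as follows.
\begin{itemize}
\item For admissible weights, the convex functions without a strong minimizer form a
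$\sigma$-porous set (Theorem~\ref{t:main}). The statement about all sums $f+g$ holds
exactly when $X$ is reflexive (Theorem~\ref{t:universal}).
\item Admissibility is also necessary, on every Hilbert space and on every uniformly
smooth space of dimension at least three (Theorem~\ref{t:sharp}).
\end{itemize}
For example, take the metric $d$ and the $\ell_p$ norm on $\R^3$, with $1<p<\infty$.
The functions without a strong minimizer form a set of the first category for every
$p$, and a $\sigma$-porous set only for $p=2$.

The paper is arranged as follows. Section~\ref{sec:prelim} collects notation and the
classical facts that we quote. Section~\ref{sec:metric} shows that a function can be
recovered locally from its envelope with no loss of accuracy, and that the weighted
metrics are complete. Section~\ref{sec:main} contains the main results, together with a
proof that the strongly convex functions form a $\sigma$-porous set.
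Section~\ref{sec:conc} lists some remaining questions.

We now compare these results with earlier work. Generic uniqueness of minimizers on
$\R^n$ is treated in \cite{PW0}. Beer and Lucchetti \cite{BL} proved generic existence
of strong minimizers on every Banach space, so the passage to infinite dimensions is
not new at the level of category. The closest porosity results are those of Deville and
Revalski \cite{DR} for perturbations in variational principles, of Ioffe, Lucchetti and
Revalski \cite{ILR} for continuous convex functions and convex programs, and of Ioffe
and Lucchetti \cite{IL} for perturbations of a fixed convex program. In those papers
the distance is measured on the data of the problem. Here it is measured on envelopes,
and the functions may take the value $\infty$. The device of adding a small peak or
cone at an approximate minimizer, used in Theorem~\ref{t:main}, comes from
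\cite{DR,ILR}. The device of adding a small multiple of a rotund function, used in
Proposition~\ref{p:rotund}, is due to Fabian, Zaj\'{\i}\v{c}ek and Zizler \cite{FZZ}.
See \cite{BaRZ,BuRZ} for generic rotundity of convex functions, and \cite{Zam} for a
porosity result on convex bodies.

Hejn\'y \cite{Hej} has observed, for martingales on the Cantor space, that the decay of
the weights in a metric can decide a question of $\sigma$-porosity. Our
characterization of Hilbert norms is related to Phelps' characterization by
nonexpansive nearest point maps \cite{Ph}, and rests on the same theorem about
orthogonality. To the best of our knowledge, the three theorems above are new.

%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%

\subsection{Notation}

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$. We call $X$ a Hilbert
space when its given norm comes from an inner product. The set of proper lsc convex
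functions $X\to\R\cup\{\infty\}$ is $\Gamma_0(X)$. We put
\[
B_r:=\{x:\|x\|\le r\},\qquad \|F\|_r:=\sup_{B_r}|F|,\qquad q:=\tfrac12\|\cdot\|^2 .
\]
For a set $C$, the indicator function is $\iota_C$ and the distance function is $D_C$.
The Fenchel conjugate of $f$ is $f^*$, and $\ic$ denotes infimal convolution. The
\emph{Moreau envelope} of $f$ is
\[
ef(x):=(f\ic q)(x)=\inf_y\{f(y)+q(x-y)\}.
\]
A point attaining this infimum is a \emph{proximal point} of $f$ at $x$. As in
\cite{PW}, $f$ is \emph{coercive} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For
$x,y\in\dom f$ we write
\[
\Delta f(x,y):=\tfrac12f(x)+\tfrac12f(y)-f\big(\tfrac{x+y}2\big).
\]
We call $f\in\Gamma_0(X)$ \emph{strongly convex} if $\Delta f(x,y)\ge c\|x-y\|^2$ for
some $c>0$ and all $x,y\in\dom f$.

\begin{df}
A point $z$ is a \emph{strong minimizer} of $f:X\to\R\cup\{\infty\}$ if
$f(z)=\inf f\in\R$, and $f(x_j)\to f(z)$ implies $\|x_j-z\|\to0$.
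\end{df}

\subsection{Porosity}

In a metric space $(M,d)$, let $U(x,r)$ be the open ball with centre $x$ and radius
$r$. We use the notion of porosity that is standard in optimization; see \cite{Zaj} for
its relation to other notions.

\begin{df}\label{d:porous}
A set $A\subseteq M$ is \emph{porous} if there are $\lambda,r_0>0$ such that every ball
$U(x,r)$ with $0<r<r_0$ contains a ball $U(y,\lambda r)$ disjoint from $A$. A countable
union of porous sets is \emph{$\sigma$-porous}.
\end{df}

A $\sigma$-porous set is of the first category, so its complement is dense when $M$ is
complete.

\begin{lem}\label{l:crit}
Let $c_1,c_2>0$. Suppose that for all $x\in A$ and $r\in(0,1)$ there is $y$ with
$d(x,y)\le c_1r$ and $U(y,c_2r)\cap A=\emptyset$. Then $A$ is porous.
\end{lem}
\begin{proof}
Consider $U(x,s)$ with $s<2(c_1+c_2)$. If $U(x,s/2)$ misses $A$, use this ball.
Otherwise, apply the hypothesis at a point of $A\cap U(x,s/2)$ with
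$r=s/(2c_1+2c_2)$.
\end{proof}

\subsection{Convex analysis and the geometry of norms}

\begin{fact}\emph{\cite{BC,Zal}}\label{f:convex}
Conjugation is a bijection from $\Gamma_0(X)$ onto the proper convex weak$^*$ lsc
functions on $X^*$, and $(f\ic g)^*=f^*+g^*$. Each $f\in\Gamma_0(X)$ is the supremum of
its continuous affine minorants, and is locally Lipschitz and subdifferentiable on the
interior of its domain. Its envelope is convex, continuous and bounded on bounded sets,
with $ef\le f$ and
\[
(ef)^*=f^*+q^*,\qquad q^*(x^*)=\tfrac12\|x^*\|^2 .
\]
On a Hilbert space there is exactly one proximal point $\Prox_f(x)$, and both $\Prox_f$
and $\nabla ef$ are nonexpansive.
\end{fact}

\begin{fact}[James]\emph{\cite{J64}}\label{f:james}
A nonempty bounded closed convex set in $X$ is weakly compact if every $x^*\in X^*$
attains its supremum on it.
\end{fact}

\begin{fact}[Troyanski]\emph{\cite{Tr}}\label{f:lur}
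A reflexive space has an equivalent norm $|\cdot|$ that is locally uniformly rotund,
that is, $\Delta(|\cdot|^2)(x,y_j)\to0$ implies $y_j\to x$.
\end{fact}

\begin{fact}[Day, James]\emph{\cite{Day,J47}}\label{f:orth}
Suppose that a real normed space has dimension at least three and that its norm does not
come from an inner product. Then it contains unit vectors $x,y$ such that
$\|x+sy\|\ge1$ for all $s\in\R$, while $\|y+s_0x\|<1$ for some $s_0\in\R$.
\end{fact}

\begin{fact}\emph{\cite[Chapter IV]{DGZ}}\label{f:smooth}
A uniformly smooth space is reflexive. On such a space $q$ is Fr\'echet differentiable,
its derivative $J$ is uniformly continuous on bounded sets, and $\|Ju\|=\|u\|$.
\end{fact}

%%%%%
\section{Weighted metrics defined by Moreau envelopes}\label{sec:metric}
%%%%%

We need two estimates, one passing from functions to envelopes and one passing back.
For $m\in\N$, let
\[
\F_m:=\{f\in\Gamma_0(X):\ f\ge-m(1+\|\cdot\|),\ f(z)\le m\text{ for some }z\in B_m\}.
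\]
If $\|ef\|_1\le c$, then convexity gives $f\ge ef\ge-c-2c\|\cdot\|$. There is also a
point $z$ with $f(z)+q(z)\le c+1$, and then $\|z\|$ is bounded in terms of $c$. Hence a
family whose envelopes are uniformly bounded on $B_1$ lies in a single $\F_m$. In
particular, $\Gamma_0(X)=\bigcup_m\F_m$.

\begin{lem}\label{l:local}
Let $f\in\F_m$.
\begin{itemize}
\item[a)] The infimum defining $ef(x)$ may be restricted to the points $y$ with
$\|x-y\|\le\|x\|+4m$. Every proximal point satisfies this inequality.
\item[b)] If $R=n+4m$, then $g:=f\ic R\|\cdot\|$ is finite, convex and $R$-Lipschitz,
and $eg=ef$ on $B_n$.
\end{itemize}
\end{lem}
\begin{proof}
a) Take $z$ as in the definition of $\F_m$. Suppose that
$f(y)+q(x-y)\le f(z)+q(x-z)$, and put $s=\|x-y\|$ and $r=\|x\|$. Then
\[
-m(1+r+s)+\tfrac12s^2\le m+\tfrac12(r+m)^2 .
\]
Thus $(s-m)^2\le r^2+4mr+2m^2+4m\le(r+3m)^2$.

b) Since $R\ge m$, the function $g$ is finite, convex and $R$-Lipschitz. Let $x\in B_n$.
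By a), $ef(x+u)\le ef(x)+R\|u\|+q(u)$ for all $u$. So a subgradient of $ef$ at $x$ has
norm at most $R$, and $eg(x)=(ef\ic R\|\cdot\|)(x)=ef(x)$.
\end{proof}

In the next lemma, $h$ is not assumed to be finite near $y$.

\begin{lem}\label{l:invert}
Let $g,h\in\Gamma_0(X)$, $y\in\dom g$, $R\ge0$ and $0\le\eps\le1$. Suppose that
$g\le g(y)+R$ on $y+B_1$, and that $|eh-eg|\le\eps$ on $y+B_{R+4}$. Then
$|h(y)-g(y)|\le\eps$.
\end{lem}
\begin{proof}
We may assume that $y=0$ and $g(0)=0$, so that $eg\le q$. Put $L=R+3$. We have
$h(0)=\sup(-h^*)$, and Fact~\ref{f:convex} gives
\begin{equation}\label{e:dual}
-h^*(x^*)\le eh(u)-x^*(u)+q^*(x^*)\qquad(u\in X,\ x^*\in X^*),
\end{equation}
with equality when $x^*\in\partial eh(u)$.

If $\|x^*\|\le L$, taking the infimum over $u\in B_L$ gives $-h^*(x^*)\le\eps$. If
$\|x^*\|=L$, take $u=(L+1)v$ with $\|v\|=1$, and note that
$eg(u)\le g(v)+q(Lv)\le R+L^2/2$. Letting $x^*(v)\to L$, we obtain
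$-h^*(x^*)\le\eps+R-L\le-2$.

Now let $0<\tau<1/2$ and $y^*\in\partial g(0)$. Then $\|y^*\|\le R$ and
$eg\ge y^*-q^*(y^*)$, so some $u\in B_R$ satisfies $eg(u)\ge q(u)-\tau$. Take
$x_0^*\in\partial eh(u)$. For unit vectors $v$,
\[
x_0^*(v)\le eh(u+v)-eh(u)\le q(u+v)-q(u)+\tau+2\eps\le R+\tfrac52+\tau .
\]
Hence $\|x_0^*\|<L$. Equality in \eqref{e:dual} and the Fenchel--Young inequality give
\[
-h^*(x_0^*)\ge eh(u)-q(u)\ge-\eps-\tau>-2 .
\]
Since $-h^*$ is concave, it follows that $-h^*(x^*)\le-2$ whenever $\|x^*\|\ge L$.
Therefore $-\eps-\tau\le h(0)\le\eps$, and we let $\tau\to0$.
\end{proof}

\begin{df}
A \emph{weight sequence} is a sequence $w=(w_i)_{i\ge1}$ of positive numbers with sum
$1$. We put $W_n:=\sum_{i\ge n}w_i$ and
\[
d_w(f,g):=\sum_{i=1}^\infty w_i\,\frac{\|ef-eg\|_i}{1+\|ef-eg\|_i}
\qquad(f,g\in\Gamma_0(X)).
\]
Consider the conditions
\[
\mathrm{(W1)}\quad\inf_n\frac{W_{n+1}}{W_n}>0,\qquad\qquad
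\mathrm{(W2)}\quad\inf_n\frac{W_{2n}}{W_n}>0 .
\]
We call $w$ \emph{admissible} for $X$ if \emph{(W2)} holds, or if $X$ is a Hilbert
space and \emph{(W1)} holds.
\end{df}

Condition (W2) implies (W1). The weights $2^{-i}$ give the metric $d$ of \cite{PW},
which goes back to Attouch and Wets \cite{AW}. They satisfy (W1) but not (W2). The
weights $1/(i(i+1))$ satisfy (W2). For all weights, all $n\in\N$ and $0<\eps\le1$,
\begin{gather}
d_w(f,g)\le\|ef-eg\|_n+W_{n+1},\label{e:upper}\\
d_w(f,g)<\tfrac12\eps W_n\quad\Longrightarrow\quad\|ef-eg\|_n<\eps.\label{e:lower}
\end{gather}
Also, $f\le g\le f+c$ implies $d_w(f,g)\le c$. Convergence for $d_w$ is uniform
convergence of the envelopes on bounded sets, so the topology does not depend on $w$.

\begin{prop}\label{p:complete}
For every $X$ and $w$, $(\Gamma_0(X),d_w)$ is a complete metric space.
\end{prop}
\begin{proof}
By Fact~\ref{f:convex}, $ef$ determines $f$, so $d_w$ is a metric. Let $(f_k)$ be a
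Cauchy sequence. Then $ef_k$ converges uniformly on bounded sets to a continuous convex
function $F$, and there is $m$ with $f_k\ge ef_k\ge-m(1+\|\cdot\|)$ for all $k$.

Fix $L>m$, and consider the $L$-Lipschitz functions $g_k=f_k\ic L\|\cdot\|$. For $x$ in
a bounded set, the infimum in $eg_k(x)=(ef_k\ic L\|\cdot\|)(x)$ can be restricted to a
bounded set independent of $k$. So $eg_k\to F\ic L\|\cdot\|$ uniformly on bounded sets.
By Lemma~\ref{l:invert}, $(g_k)$ converges uniformly on bounded sets to some
$g\in\Gamma_0(X)$. By Lemma~\ref{l:local}a), $eg=F\ic L\|\cdot\|$. Taking conjugates,
\[
g^*=F^*-q^*+\iota_{\{\|x^*\|\le L\}} .
\]
As $L>m$ is arbitrary, $F^*-q^*$ is proper and convex, and its sublevel sets meet
closed balls in weak$^*$ closed sets. By the Krein--\v{S}mulian theorem it is weak$^*$
lsc. Thus $F^*-q^*=f^*$ for some $f\in\Gamma_0(X)$, and $ef=F$.
\end{proof}

%%%%%
\section{Porosity results}\label{sec:main}
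%%%%%

All porosity statements in this section refer to $(\Gamma_0(X),d_w)$.

\subsection{Boundedness on bounded sets and coercivity}

The hypotheses on the weights enter the positive results only through the next two
propositions.

\begin{prop}\label{p:bounded}
Assume \emph{(W1)}. Outside a $\sigma$-porous set, every $f\in\Gamma_0(X)$ is finite
and bounded on bounded sets.
\end{prop}
\begin{proof}
Fix $k,m\in\N$ and let $A=\{f\in\F_m:\|f\|_k=\infty\}$. Given $f\in A$ and $r\in(0,1)$,
choose $n$ with $W_{n+1}\le r<W_n$, and take $R$ and $g$ from Lemma~\ref{l:local}b).
Then $d_w(f,g)\le r$ by \eqref{e:upper}. Put $N=k+R+4$. If $d_w(g,h)<W_N/2$, then
\eqref{e:lower} and Lemma~\ref{l:invert} give $\|h-g\|_k\le1$, so $h\notin A$. Since
$N-n$ depends only on $k$ and $m$, (W1) gives $W_N\ge cW_n>cr$ with $c>0$ independent
of $f$ and $r$. By Lemma~\ref{l:crit}, $A$ is porous.
\end{proof}

\begin{prop}\label{p:coercive}
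Let $w$ be admissible. Outside a $\sigma$-porous set, every $f\in\Gamma_0(X)$ is
coercive.
\end{prop}
\begin{proof}
Let $\nu=1$ if $X$ is a Hilbert space, and $\nu=2$ otherwise. Fix $k,m\in\N$ and let
\[
A=\Big\{f\in\F_m:\ \liminf_{\|x\|\to\infty}f(x)/\|x\|<k\Big\}.
\]
Given $f\in A$ and $r\in(0,1)$, choose $n$ with $W_{n+1}\le r<W_n$. Put $R=\nu n+4m$
and $g=f+\iota_{B_R}$. Then $eg=ef$ on $B_n$. For $\nu=2$ this follows from
Lemma~\ref{l:local}a). For $\nu=1$ it follows from
$\|\Prox_f(x)\|\le\|x\|+\|\Prox_f(0)\|\le\|x\|+4m$. Hence $d_w(f,g)\le r$.

Let $t=\nu(R+k+2)$. For $\|v\|=1$ and $y\in B_R$ we have
\[
q((t+1)v-y)-q(tv-y)\ge t/\nu-R=k+2 .
\]
For $\nu=1$, expand the squares. For $\nu=2$, convexity bounds the left side below by
$(q(tv-y)-q(y))/t\ge((t-R)^2-R^2)/(2t)$. Consequently $eg((t+1)v)\ge eg(tv)+k+2$.

If $d_w(g,h)<W_{t+1}/2$, then $eh((t+1)v)\ge eh(tv)+k$ for every unit vector $v$. By
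convexity,
\[
h(sv)\ge eh(sv)\ge k(s-t)-\|eh\|_t\qquad(s\ge t+1),
\]
so $h\notin A$. Finally, $t+1-\nu^2n$ depends only on $k$ and $m$. Admissibility
therefore gives $W_{t+1}\ge cW_n>cr$ with $c>0$ independent of $f$ and $r$, and
Lemma~\ref{l:crit} applies.
\end{proof}

A coercive convex function that is bounded on bounded sets belongs, for each $k\in\N$,
to one of the sets
\[
\E_{k,m}:=\{f\in\Gamma_0(X):\ \|f\|_{k+1}\le m,\ f\ge\|\cdot\|-m\}\qquad(m\in\N).
\]
On these sets we can perturb a function on $B_k$ at a proportional cost in $d_w$.

\begin{lem}\label{l:perturb}
Let $f\in\E_{k,m}$, $t,\gamma\in(0,1)$ and $N=6m+3k+4$. Let $\psi$ be convex, with
$0\le\psi\le\|\cdot\|+k$. Then there is $g\in\Gamma_0(X)$ with $d_w(f,g)\le(2m+k)t$ such
that every $h\in U(g,\gamma tW_N/2)$ satisfies
\[
\|h-(1-t)f-t(\psi+m)\|_k\le\gamma t .
\]
\end{lem}
\begin{proof}
Let $g=(1-t)f+t\max\{f,\psi+m\}$. Then $f\le g\le f+(2m+k)t$ on $X$, and
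$g=(1-t)f+t(\psi+m)$ on $B_k$. Since $\|g\|_{k+1}\le3m+k$, we can apply \eqref{e:lower}
and Lemma~\ref{l:invert}, with $R=6m+2k$, at every point of $B_k$.
\end{proof}

\subsection{The strongly convex functions form a $\sigma$-porous set}

On $\R^n$, this set was shown in \cite{PW} to be of the first category.

\begin{thm}\label{t:strongly}
Assume \emph{(W1)}. The set of strongly convex functions is $\sigma$-porous.
\end{thm}
\begin{proof}
By Proposition~\ref{p:bounded}, it suffices to prove the porosity of
\[
A=\{f\in\Gamma_0(X):\ \|f\|_2\le m,\ \Delta f(x,y)\ge\|x-y\|^2/m\text{ for }x,y\in B_1\}.
\]
Given $f\in A$ and $r\in(0,1)$, choose $l\in\N$ so that $s=1/l$ satisfies
$r/4\le s^2\le r$. Fix a unit vector $v$. For $0\le i\le l$, let $x_i=isv$ and
$x_i^*\in\partial f(x_i)$. As $\|x_i^*\|\le2m$, some $i<l$ has
$(x_{i+1}^*-x_i^*)(v)\le4ms$. The affine minorant $\ell=f(x_i)+x_i^*(\cdot-x_i)$ then
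satisfies $f\le\ell+4ms^2$ on $[x_i,x_{i+1}]$.

The function $g=\max\{f,\ell+4ms^2\}$ is affine on this segment. Moreover,
$d_w(f,g)\le4mr$ and $\|g\|_2\le5m$. If $d_w(g,h)<rW_{10m+5}/(32m)$, then
\eqref{e:lower} and Lemma~\ref{l:invert} give $\|h-g\|_1\le s^2/(4m)$. So
$\Delta h(x_i,x_{i+1})\le s^2/(2m)$ and $h\notin A$. Apply Lemma~\ref{l:crit}.
\end{proof}

\subsection{The functions without strong minimizers form a $\sigma$-porous set}

The first theorem holds on every Banach space. It allows a fixed additional term, which
need not be convex.

\begin{thm}\label{t:main}
Let $w$ be admissible for $X$. Then the set of $f\in\Gamma_0(X)$ without a strong
minimizer is $\sigma$-porous. More generally, let $\varphi:X\to\R\cup\{\infty\}$ be
proper and lsc, with $\varphi\ge-c(1+\|\cdot\|)$ for some $c$. Then the set of $f$ for
which $f+\varphi$ has no strong minimizer is $\sigma$-porous.
\end{thm}
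\begin{proof}
Consider only those $k\in\N$ for which $B_k$ meets $\dom\varphi$, and put
\begin{align*}
S_k(f,\delta)&=\{x\in B_k:\ (f+\varphi)(x)<\inf\nolimits_{B_k}(f+\varphi)+\delta\},\\
A_{k,m}&=\{f\in\E_{k,m}:\ \diam S_k(f,\delta)>2/k\text{ for all }\delta>0\}.
\end{align*}
Let $f\in A_{k,m}$ and $t\in(0,1)$. Choose $z\in B_k$ that minimizes $(1-t)f+\varphi$
over $B_k$ to within $t/(4k)$. Apply Lemma~\ref{l:perturb} with $\psi=\|\cdot-z\|$ and
$\gamma=1/(8k)$. For $h$ as in that lemma, and $x\in B_k$ with $\|x-z\|>1/k$,
\[
(h+\varphi)(x)-(h+\varphi)(z)\ge\frac tk-\frac t{4k}-\frac{2t}{8k}=\frac t{2k}.
\]
Thus $S_k(h,t/(2k))\subseteq z+B_{1/k}$, and $h\notin A_{k,m}$. By Lemma~\ref{l:crit},
$A_{k,m}$ is porous.

Let $f$ lie outside all the sets $A_{k,m}$ and outside the exceptional sets of
Propositions~\ref{p:bounded} and~\ref{p:coercive}. Then $f+\varphi$ is proper, lsc and
bounded below, with bounded sublevel sets. For all large $k$ and all $\delta\le1$, we
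therefore have $S_k(f,\delta)=\{x\in X:(f+\varphi)(x)<\inf(f+\varphi)+\delta\}$. So the
diameter of the latter set tends to $0$ with $\delta$. All minimizing sequences then
converge to one point, which is a minimizer by lower semicontinuity.
\end{proof}

The exceptional set above depends on $\varphi$. The next result lets us remove this
dependence for convex terms.

\begin{prop}\label{p:rotund}
Let $w$ be admissible, and let $|\cdot|$ be an equivalent norm on $X$. Outside a
$\sigma$-porous set, every $f$ is coercive and bounded on bounded sets, and all bounded
sequences $(x_j)$, $(y_j)$ satisfy
\begin{equation}\label{e:rotund}
\Delta f(x_j,y_j)\to0\quad\Longrightarrow\quad\Delta(|\cdot|^2)(x_j,y_j)\to0 .
\end{equation}
\end{prop}
\begin{proof}
We may assume that $|\cdot|\le\|\cdot\|$. Let $T_k$ be the set of pairs in
$B_k\times B_k$ at which $\Delta(|\cdot|^2)\ge1/k$. By Propositions~\ref{p:bounded}
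and~\ref{p:coercive}, it suffices to prove the porosity of
$A=\{f\in\E_{k,m}:\inf_{T_k}\Delta f=0\}$.

Let $\psi(x)=|x|^2/(2k)$ if $|x|\le k$, and $\psi(x)=|x|-k/2$ otherwise. For $f\in A$
and $t\in(0,1)$, apply Lemma~\ref{l:perturb} with this $\psi$ and $\gamma=1/(8k^2)$.
Every $h$ as in that lemma satisfies $\Delta h\ge t/(2k^2)-2\gamma t=t/(4k^2)$ on $T_k$.
So $h\notin A$, and Lemma~\ref{l:crit} applies.
\end{proof}

\begin{thm}\label{t:universal}
Let $w$ be admissible for $X$, and let
\[
\U:=\{f\in\Gamma_0(X):\ f+g\text{ has a strong minimizer for every }g\in\Gamma_0(X)\}.
\]
If $X$ is reflexive, then $\Gamma_0(X)\setminus\U$ is $\sigma$-porous. If $X$ is not
reflexive, then $\U$ is empty.
\end{thm}
\begin{proof}
Let $X$ be reflexive. Take $f$ as in Proposition~\ref{p:rotund}, for the norm of
Fact~\ref{f:lur}, and let $g\in\Gamma_0(X)$. Then $f+g$ is proper, weakly lsc and
coercive, so it has a minimizer $z$. Every minimizing sequence $(x_j)$ is bounded, and
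for large $j$,
\[
0\le\Delta f(z,x_j)\le\Delta(f+g)(z,x_j)\le\tfrac12\big((f+g)(x_j)-(f+g)(z)\big).
\]
The right side tends to $0$. By \eqref{e:rotund} and Fact~\ref{f:lur}, $x_j\to z$.
Hence $f\in\U$.

Now suppose that $X$ is not reflexive and that $f\in\U$. Taking $g=\iota_{\{x\}}$ shows
that $f$ is finite everywhere. Taking $g=0$ gives a strong minimizer $z$ of $f$. Choose
$\rho>0$ such that $f$ is Lipschitz on $z+B_{2\rho}$, and then $\delta>0$ such that
\[
C:=\{x:f(x)\le f(z)+\delta\}\subseteq z+B_\rho .
\]
The set $C$ has nonempty interior, so it is not weakly compact. By Fact~\ref{f:james},
some $x^*$ does not attain its supremum $s$ on $C$. Then $f>f(z)+\delta$ on the
half-space $H=\{x:x^*(x)\ge s\}$. On the other hand, $H$ has points arbitrarily close to
$C$, so $\inf_Hf=f(z)+\delta$ by the Lipschitz property. Thus $f+\iota_H$ has no
minimizer, a contradiction.
\end{proof}

The topology does not depend on $w$, and admissible weights exist for every $X$. So the
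$\sigma$-porous sets in Theorems~\ref{t:main} and~\ref{t:universal} are of the first
category for every weight sequence.

\subsection{The admissibility of the weights is necessary}

In this subsection $X$ is uniformly smooth. Let $g\in\Gamma_0(X)$ and $x\in X$. By
reflexivity, $g$ has a proximal point $y$ at $x$. Put $u=x-y$. The differentiable
function $g(y)+q(\cdot-y)$ lies above the convex function $eg$ and touches it at $x$.
Hence $eg$ is differentiable at $x$, and
\begin{equation}\label{e:touch}
\nabla eg(x)=Ju,\qquad eg(x+z)-eg(x)\le q(u+z)-q(u)\quad(z\in X).
\end{equation}

For a unit vector $v$, let
\[
Z_v:=\{f\in\Gamma_0(X):\ f(x+sv)\le f(x)\text{ for all }x\in X,\ s\ge0\}.
\]
No member of $Z_v$ has a unique minimizer. We show that, for inadmissible weights and a
suitable $v$, already $Z_v$ fails to be $\sigma$-porous.

\begin{df}
A function $f\in Z_v$ is \emph{trapped} if there are integers $N_j\ge n_j\to\infty$ with
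$W_{N_j+1}/W_{n_j}\to0$ and the following property. Whenever $g_j\in\Gamma_0(X)$ and
$\|eg_j-ef\|_{n_j}\to0$, we have for all large $j$
\[
\nabla eg_j(x)(v)\le0\quad\text{for every }x\in B_{N_j}.
\]
\end{df}

The use of Baire's theorem in the next lemma is a standard way to disprove
$\sigma$-porosity in the sense of Definition~\ref{d:porous}; see \cite{Zaj}.

\begin{lem}\label{l:trapped}
If the trapped functions are dense in $Z_v$, then $Z_v$ is not $\sigma$-porous.
\end{lem}
\begin{proof}
Let $H=\{x^*:x^*(v)\le0\}$. A function $f\in\Gamma_0(X)$ lies in $Z_v$ if and only if
$\dom f^*\subseteq H$. As $\dom(ef)^*=\dom f^*$, this happens if and only if
$ef\in Z_v$. So $Z_v$ is closed, and it is complete by Proposition~\ref{p:complete}.

Suppose that $Z_v$ is $\sigma$-porous. By Baire's theorem and density, there are a
porous set $A$, a trapped $f$ and $r>0$ with $Z_v\cap U(f,r)\subseteq\overline A$. Put
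$r_j=(W_{n_j}W_{N_j+1})^{1/2}$. For some $\lambda>0$ and all large $j$, there are balls
\[
U(g_j,\lambda r_j)\subseteq U(f,r_j)\setminus A .
\]
These open balls miss $\overline A$, so they miss $Z_v$ once $r_j<r$. Since
$r_j/W_{n_j}\to0$, \eqref{e:lower} gives $\|eg_j-ef\|_{n_j}\to0$. Hence $\nabla eg_j$
maps $B_{N_j}$ into $H$ for large $j$.

In particular $g_j^*+\iota_H$ is proper, so it equals $h_j^*$ for some $h_j\in Z_v$. For
$x\in B_{N_j}$,
\[
eh_j(x)=\sup_{x^*\in H}\{x^*(x)-(eg_j)^*(x^*)\}=eg_j(x).
\]
By \eqref{e:upper}, $d_w(g_j,h_j)\le W_{N_j+1}=o(r_j)$. So $h_j\in U(g_j,\lambda r_j)$
for large $j$, a contradiction.
\end{proof}

\begin{prop}\label{p:hilbert}
If $X$ is a Hilbert space and \emph{(W1)} fails, then the trapped functions are dense
in $Z_v$ for every unit vector $v$.
\end{prop}
\begin{proof}
By Lemma~\ref{l:local}a), the functions $f=f_0-\delta\langle v,\cdot\rangle$ with
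$f_0\in Z_v$ and $\delta>0$ are dense in $Z_v$. Such a function satisfies
$ef(x+sv)\le ef(x)-\delta s$ for $s\ge0$.

Suppose that $\|eg-ef\|_n\le s^2$ with $0<s\le1$. For $x\in B_n$, put $x'=(1-s/n)x$.
Both $x'$ and $x'+sv$ lie in $B_n$. Since $\nabla eg$ is nonexpansive,
\[
\nabla eg(x)(v)\le s+\nabla eg(x')(v)\le s+\frac{eg(x'+sv)-eg(x')}{s}\le3s-\delta .
\]
So $f$ is trapped, with $N_j=n_j$ chosen so that $W_{n_j+1}/W_{n_j}\to0$.
\end{proof}

For other norms, a nearest point in a convex cone can have larger norm than the point
being projected. The next lemma builds a narrow cone for which this happens on all
sides. Knowing the envelope of its indicator on $B_n$ will then give information on a
ball that is larger by a fixed factor.

\begin{lem}\label{l:cone}
Suppose that $X$ is not a Hilbert space and $\dim X\ge3$. There are unit vectors
$v\in X$ and $v^*\in X^*$ with $v^*(v)=1$, and a number $\kappa>1$, with the following
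property. For each $r\in(0,1]$ there are $M>0$ and a closed convex set
$K\subseteq(v+B_r)\cap\{x:v^*(x)=1\}$ such that:
\begin{itemize}
\item[a)] the closed convex cone $C=\{sa:s\ge0,\ a\in K\}$ has $v$ in its interior;
\item[b)] for every unit $\xi\in X^*$ there is $p\in B_1$ such that all $y\in C$ satisfy
\[
v^*(y)\ge\kappa-ME,\qquad \xi(y)\ge\mu\,v^*(y)-ME,
\]
where $\mu=\max_K\xi$ and $E=\|p-y\|-D_C(p)$.
\end{itemize}
\end{lem}
\begin{proof}
By Fact~\ref{f:orth} in $X^*$, there are unit functionals $v^*,u^*$ with
$\|v^*+su^*\|\ge1$ for all $s$, and $\|u^*+s_0v^*\|<1$ for some $s_0$. Changing the sign
of $v^*$ if needed, we take $s_0>0$. The Hahn--Banach theorem and reflexivity give a
unit vector $v$ with $v^*(v)=1$ and $u^*(v)=0$. Write $\|u^*+s_0v^*\|=1-2cs_0$, where
$c>0$. Then
\begin{equation}\label{e:good}
\|\zeta-u^*\|\le cs_0/2\quad\Longrightarrow\quad
0<\|\zeta\|\le2\ \text{ and }\ \|\zeta+s_0v^*\|\le\|\zeta\|-cs_0 .
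\end{equation}
The norm has Fr\'echet derivative $v^*$ at $v$, so we can fix $\beta\in(0,1)$ with
\begin{equation}\label{e:flat}
\|v+z\|\le1+c\beta/2\qquad\text{whenever }v^*(z)=0\text{ and }\|z\|\le3\beta .
\end{equation}
Set $\kappa=(1+c\beta)/(1+c\beta/2)$.

\emph{The cone.} Choose $b$ with $v^*(b)=0$ and $u^*(b)=1$. The map
$\pi x=x-v^*(x)v-u^*(x)b$ is a bounded projection onto $Y=\ker v^*\cap\ker u^*$. Since
$\dim X\ge3$, we have $Y\ne\{0\}$. For $\eta>0$, let
\[
K=\conv\Big(\{v+\eta^2b\}\cup\big(v-\eta^2b+(Y\cap B_\eta)\big)\Big).
\]
This set is weakly compact, and it is a neighbourhood of $v$ in the hyperplane
$\{x:v^*(x)=1\}$. So a) holds. We fix $\eta$ so small that
\[
K\subseteq v+B_{\min\{r,\beta/2\}}\qquad\text{and}\qquad
2\eta\|\pi\|+\eta^2+3\eta\le cs_0/2 .
\]

\emph{The point $p$.} Let $\|\xi\|=1$. The maximum $\mu\in[-2,2]$ of $\xi$ on $K$ is
attained at a point $a$ of the form $v+\eta^2b$, or of the form $v-\eta^2b+\eta y_0$
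with $y_0$ a unit vector of $Y$. In the first case, let $\zeta_0=u^*$. In the second,
let $\zeta_0=u^*+2\eta\,y_0^*\circ\pi$, where $y_0^*\in Y^*$ and
$\|y_0^*\|=y_0^*(y_0)=1$. In both cases $\zeta_0\le\eta^2=\zeta_0(a)$ on $K$. Put
\[
\zeta=(\zeta_0-\eta^2v^*)+\eta(\xi-\mu v^*).
\]
Each of the two brackets is nonpositive on $C$ and vanishes at $a$. By the choice of
$\eta$, \eqref{e:good} applies to $\zeta$. Take a unit vector $u$ with
$\zeta(u)=\|\zeta\|$, and let
\[
p_0=(1-\beta v^*(u))\,a+\beta u .
\]
Then $v^*(p_0)=1$ and $\|p_0-v\|\le2\|a-v\|+2\beta\le3\beta$. By \eqref{e:flat},
$\|p_0\|\le1+c\beta/2$.

\emph{The estimates.} For $y\in C$,
\[
\zeta(p_0-y)=\beta\|\zeta\|-\zeta(y)\ge\beta\|\zeta\| .
\]
Since $p_0-\beta u\in C$, this shows that $D_C(p_0)=\beta$. With
$E_0=\|p_0-y\|-\beta$, it also shows that
\[
\eta\big(\mu v^*(y)-\xi(y)\big)\le-\zeta(y)\le\|\zeta\|E_0\le2E_0 .
\]
Next, by \eqref{e:good},
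\[
\beta\|\zeta\|+s_0(1-v^*(y))\le(\zeta+s_0v^*)(p_0-y)\le(\|\zeta\|-cs_0)(\beta+E_0).
\]
Hence $v^*(y)\ge1+c\beta-2E_0/s_0$. As $C$ is a cone, b) follows with
$p=p_0/(1+c\beta/2)$ and $M=2/\min\{\eta,s_0\}$.
\end{proof}

\begin{prop}\label{p:nonhilbert}
Suppose that $X$ is not a Hilbert space, $\dim X\ge3$, and \emph{(W2)} fails. Then the
trapped functions are dense in $Z_v$, for the vector $v$ of Lemma~\ref{l:cone}.
\end{prop}
\begin{proof}
Take $v$, $v^*$ and $\kappa$ from Lemma~\ref{l:cone}.

\emph{Step 1: a dense family.} Infimal convolution with $R\|\cdot\|$ preserves the
inequality defining $Z_v$. So by Lemma~\ref{l:local}b), the Lipschitz members of $Z_v$
are dense in $Z_v$. Let $f_0\in Z_v$ be $L$-Lipschitz with $L\ge1$, and let
$\delta\in(0,1)$ and $\rho>0$. Take $K$ and $C$ from Lemma~\ref{l:cone} with
$r=\delta/L$, and define
\[
f=\max\{f_0-\delta v^*,-\rho\}-\delta v^*+\iota_{C-\rho v}.
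\]
Then $f\in Z_v$ and $f\ge f_0-2\delta v^*$. Because $v$ is interior to $C$, equality
holds on any prescribed ball once $\rho$ is large. By Lemma~\ref{l:local}a), we can make
$d_w(f,f_0)$ arbitrarily small by choosing first $\delta$ small and then $\rho$ large.
It remains to show that $f$ is trapped.

For $y=sa-\rho v$ with $s\ge0$ and $a\in K$, we have
\[
f_0(y)\le f_0((s-\rho)v)+\delta s\le f_0(-\rho v)+\delta(v^*(y)+\rho).
\]
Therefore
\begin{equation}\label{e:model}
f+\delta v^*\text{ is bounded on }\dom f=C-\rho v .
\end{equation}

\emph{Step 2: the scales.} Choose $\alpha\in(0,1]$ with $v+B_\alpha\subseteq C$. Put
\[
\omega(t)=\frac1t\sup\big\{q(u+z)-q(u)-Ju(z):\ \|u\|\le3,\ \|z\|\le3t\big\}
\]
and $\gamma(t)=4t+2\omega(t)/\alpha$. By Fact~\ref{f:smooth}, $\gamma(t)\to0$ as
$t\to0$. Fix $t\in(0,1/2)$ with
\[
c_0:=\tfrac\alpha2(\kappa-1-t)-3\gamma(t)>0 .
\]
In particular $1+t<\kappa$. If $W_{\lfloor(1+t)n\rfloor+1}/W_n$ were bounded away from
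$0$, a fixed number of iterations would give (W2). So there are $n_j\to\infty$ such that
$N_j=\lfloor(1+t)n_j\rfloor$ satisfies $W_{N_j+1}/W_{n_j}\to0$.

Suppose that $f$ is not trapped. After passing to a subsequence, we have functions
$g_j\in\Gamma_0(X)$, numbers $\eps_j\in(0,1]$ tending to $0$, and points $x_j$ such that
\[
\|eg_j-ef\|_{n_j}\le\eps_j,\qquad\|x_j\|\le(1+t)n_j,\qquad\nabla eg_j(x_j)(v)>0 .
\]
We drop the index $j$ and write $F=ef$ and $G=eg$. The symbols $O$ and $o$ refer to
$j\to\infty$, with $f$, $C$ and $t$ fixed. The function $f$ and all the $g_j$ lie in one
$\F_m$, so Lemma~\ref{l:local}a) bounds their proximal points.

We have $C\subseteq\dom f$, and $D_C\le\rho$ on $\dom f$. Proximal points of $f$ at
points of $B_n$ have norm $O(n)$, and so do the nearest points in $C$. Thus
\eqref{e:model} gives
\begin{equation}\label{e:dist}
F=\tfrac12D_C^2+O(n)\quad\text{and}\quad G=\tfrac12D_C^2+O(n),\quad
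\text{uniformly on }B_n .
\end{equation}
It also gives $F\ge-\delta v^*-O(1)$ on $X$. Since $G(0)=O(1)$ and $x/(1+t)\in B_n$,
convexity yields
\begin{equation}\label{e:value}
G(x)\ge(1+t)\,G\Big(\frac x{1+t}\Big)-tG(0)\ge-\delta(1+t)n-O(1).
\end{equation}

\emph{Step 3: the point $x$ is near $C$.} Let $x'=(1-2t)x$ and $x''=x'+tnv$. Both points
lie in $B_n$, and $\|x'-x\|\le3tn$. For large $j$, a proximal point of $g$ at $x$ lies
within $3n$ of $x$. So \eqref{e:touch}, the homogeneity of $q$ and the convexity of $G$
give
\begin{align*}
G(x')&\le G(x)+\nabla G(x)(x'-x)+t\omega(t)n^2,\\
G(x'')&\ge G(x)+\nabla G(x)(x''-x).
\end{align*}
As $\nabla G(x)(v)>0$, we obtain $G(x')-G(x'')\le t\omega(t)n^2$.

Let $D=D_C(x')$. If $D\ge\alpha tn$, the inclusion $C+tnv+B_{\alpha tn}\subseteq C$
gives $D_C(x'')\le D-\alpha tn$. By \eqref{e:dist},
\[
G(x')-G(x'')\ge\tfrac12\alpha tnD-O(n),
\]
and so $D\le2\omega(t)n/\alpha+O(1)$. Otherwise $D<tn$. In both cases,
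\[
D_C(x)\le D+3tn\le\gamma(t)n+O(1).
\]

Put $\xi=\nabla G(x)/\|\nabla G(x)\|$ and $\mu=\max_K\xi\le2$. Then $\xi\le\mu v^*$ on
$C$. The ball $v+B_\alpha\subseteq C$ contains a point $y$ with $\xi(y)\ge\alpha$ and
$0\le v^*(y)\le2$, so $\mu\ge\alpha/2$. Since $\|\xi-\mu v^*\|\le3$, we conclude that
\begin{equation}\label{e:xi}
\xi(x)\le\mu v^*(x)+3D_C(x)\le\mu\kappa n-c_0n+O(1).
\end{equation}

\emph{Step 4: a distant point where $G$ is small.} Take $p$ from Lemma~\ref{l:cone}b)
for this $\xi$, and let $P=(n-1)p$. The constant $M$ of that lemma does not depend on
$\xi$. Rescaling, and passing to nearest points in $C$, we see that any points $y=y_j$
with
\begin{equation}\label{e:near}
D_C(y)=o(n),\qquad\|P-y\|\le D_C(P)+o(n)
\end{equation}
satisfy
\begin{equation}\label{e:far}
v^*(y)\ge\kappa n-o(n),\qquad\xi(y)\ge\mu\kappa n-o(n).
\end{equation}

Let $y_f$ and $y_g$ be proximal points of $f$ and $g$ at $P$. Put
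$\Lambda_f=\|P-y_f\|$ and $\Lambda_g=\|P-y_g\|$; both are at most $n+4m$. For
$s=\sqrt\eps$ and every unit vector $z$, \eqref{e:touch} gives
\[
s\nabla G(P)(z)\le G(P+sz)-G(P)\le F(P+sz)-F(P)+2s^2\le s\Lambda_f+3s^2 .
\]
Since $\|\nabla G(P)\|=\Lambda_g$, we get $\Lambda_g\le\Lambda_f+3s$. Exchanging the
roles of $f$ and $g$, we find $|\Lambda_f-\Lambda_g|\le3\sqrt\eps$. Hence
\[
g(y_g)=G(P)-\tfrac12\Lambda_g^2=F(P)-\tfrac12\Lambda_f^2+o(n)=f(y_f)+o(n).
\]
By \eqref{e:model} and \eqref{e:dist}, $\Lambda_f^2=D_C(P)^2+O(n)$. Also
$D_C(y_f)\le\rho$. So $y_f$ satisfies \eqref{e:near}, and \eqref{e:far} and
\eqref{e:model} give
\begin{equation}\label{e:low}
G(y_g)\le g(y_g)\le-\delta\kappa n+o(n).
\end{equation}

For large $j$ we have $y_g/3\in B_n$, and
$G(y_g/3)\le\frac13G(y_g)+\frac23G(0)\le O(1)$. By \eqref{e:dist},
$D_C(y_g)=3D_C(y_g/3)=O(\sqrt n)$. Thus $y_g$ satisfies \eqref{e:near} as well.
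Comparing \eqref{e:far} with \eqref{e:xi}, we obtain $\xi(y_g)>\xi(x)$ for large $j$.
As $\xi$ is a positive multiple of $\nabla G(x)$, convexity gives $G(y_g)\ge G(x)$. This
contradicts \eqref{e:value} and \eqref{e:low}, because $\kappa>1+t$.
\end{proof}

We can now state the classification.

\begin{thm}\label{t:sharp}
Let $X$ be a Hilbert space, or a uniformly smooth Banach space with $\dim X\ge3$. For a
weight sequence $w$, the following are equivalent:
\begin{itemize}
\item[a)] $w$ is admissible for $X$;
\item[b)] $\Gamma_0(X)\setminus\U$ is $\sigma$-porous in $(\Gamma_0(X),d_w)$;
\item[c)] the set of functions without a strong minimizer is $\sigma$-porous in
$(\Gamma_0(X),d_w)$.
\end{itemize}
\end{thm}
\begin{proof}
Since $X$ is reflexive, Theorem~\ref{t:universal} gives a)$\Rightarrow$b). Taking $g=0$
in the definition of $\U$ gives b)$\Rightarrow$c). If a) fails, then
Lemma~\ref{l:trapped}, with Proposition~\ref{p:hilbert} or
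Proposition~\ref{p:nonhilbert}, shows that some $Z_v$ is not $\sigma$-porous. So c)
fails.
\end{proof}

\begin{cor}
Let $X$ be uniformly smooth with $\dim X\ge3$, and let $d$ be the metric with weights
$2^{-i}$. The functions without a strong minimizer form a $\sigma$-porous subset of
$(\Gamma_0(X),d)$ if and only if $X$ is a Hilbert space.
\end{cor}
\begin{proof}
These weights satisfy (W1) but not (W2).
\end{proof}

\begin{cor}
A weight sequence $w$ satisfies \emph{(W2)} if and only if, for every Banach space $X$,
the functions without a strong minimizer form a $\sigma$-porous subset of
$(\Gamma_0(X),d_w)$.
\end{cor}
\begin{proof}
Use Theorem~\ref{t:main}, and Theorem~\ref{t:sharp} for $\R^3$ with the $\ell_4$ norm.
\end{proof}

%%%%%
\section{Conclusion}\label{sec:conc}
%%%%%

For the metric used by Planiden and Wang, strong minimizers exist outside a
$\sigma$-porous set on every Hilbert space, simultaneously for all added convex terms.
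Among uniformly smooth spaces of dimension at least three, this property characterizes
Hilbert norms. Condition (W2) describes exactly the weights for which the functions
without a strong minimizer form a $\sigma$-porous set on all Banach spaces.

Two questions remain. We have not decided whether admissibility is necessary for
non-Euclidean planes, or for norms that are not uniformly smooth. Also, our negative
results concern porosity in the sense of Definition~\ref{d:porous}. We do not know
whether they persist for upper porosity, where holes are required only along a sequence
of radii.

\begin{thebibliography}{99}

\bibitem{AW} H. Attouch and R. J.-B. Wets, Isometries for the Legendre--Fenchel
transform, \emph{Trans. Amer. Math. Soc.} 296 (1986), 33--60.

\bibitem{BaRZ} K. Barshad, S. Reich and A. J. Zaslavski, Residuality properties of
certain classes of convex functions on normed linear spaces, \emph{J. Convex Anal.} 29
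(2022), 795--806.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BL} G. Beer and R. Lucchetti, Convex optimization and the epi-distance
topology, \emph{Trans. Amer. Math. Soc.} 327 (1991), 795--813.

\bibitem{BuRZ} D. Butnariu, S. Reich and A. J. Zaslavski, There are many totally convex
functions, \emph{J. Convex Anal.} 13 (2006), 623--632.

\bibitem{Day} M. M. Day, Some characterizations of inner-product spaces, \emph{Trans.
Amer. Math. Soc.} 62 (1947), 320--337.

\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, \emph{Smoothness and Renormings in
Banach Spaces}, Longman, 1993.

\bibitem{DR} R. Deville and J. P. Revalski, Porosity of ill-posed problems, \emph{Proc.
Amer. Math. Soc.} 128 (2000), 1117--1124.

\bibitem{FZZ} M. Fabian, L. Zaj\'{\i}\v{c}ek and V. Zizler, On residuality of the set of
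rotund norms on a Banach space, \emph{Math. Ann.} 258 (1982), 349--351.

\bibitem{Hej} A. Hejn\'y, Typical martingale diverges on a co-$\sigma$-porous set,
arXiv:2609.03793, 2026.

\bibitem{IL} A. D. Ioffe and R. E. Lucchetti, Typical convex program is very well posed,
\emph{Math. Program.} 104 (2005), 483--499.

\bibitem{ILR} A. D. Ioffe, R. E. Lucchetti and J. P. Revalski, Almost every convex or
quadratic programming problem is well posed, \emph{Math. Oper. Res.} 29 (2004),
369--382.

\bibitem{J47} R. C. James, Inner products in normed linear spaces, \emph{Bull. Amer.
Math. Soc.} 53 (1947), 559--566.

\bibitem{J64} R. C. James, Weakly compact sets, \emph{Trans. Amer. Math. Soc.} 113
(1964), 129--140.

\bibitem{Ph} R. R. Phelps, Convex sets and nearest points, \emph{Proc. Amer. Math. Soc.}
8 (1957), 790--797.

\bibitem{PW0} C. Planiden and X. Wang, Most convex functions have unique minimizers,
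arXiv:1410.1078, 2014.

\bibitem{PW} C. Planiden and X. Wang, Strongly convex functions, Moreau envelopes and
the generic nature of convex functions with strong minimizers, arXiv:1507.07144, 2015.

\bibitem{Tr} S. L. Troyanski, On locally uniformly convex and differentiable norms in
certain non-separable Banach spaces, \emph{Studia Math.} 37 (1971), 173--180.

\bibitem{Zaj} L. Zaj\'{\i}\v{c}ek, On $\sigma$-porous sets in abstract spaces,
\emph{Abstr. Appl. Anal.} 2005, 509--534.

\bibitem{Zal} C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World
Scientific, 2002.

\bibitem{Zam} T. Zamfirescu, Nearly all convex bodies are smooth and strictly convex,
\emph{Monatsh. Math.} 103 (1987), 57--62.

\end{thebibliography}
\end{document}
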